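# The trade-off between reconstruction loss and MMD alignment is a packing problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In domain generalization, an encoder is often trained to reconstruct its input while aligning the feature distributions of several domains. The best trade-off between these goals is known to be monotone and convex. We ask how large it is when alignment is measured by the maximum mean discrepancy (MMD). For Gaussian kernels and features of bounded power stored at precision $\delta$, we show that the least squared MMD is $\exp(-(\Omega^2+o(1))/2\delta^2)$, where $\Omega$ is the largest spectral gap compatible with the reconstruction budget. For two domains with deterministic labels and $k$ features, $\Omega^2=\pi^2k$ along the whole nontrivial part of the curve. For more domains, in the worst case at small loss, we obtain exact values from codes and sphere packings: simplex codes, $E_8$ and the Leech lattice give optimal encoders. We also bound the exponent when the unseen domain is arbitrary, and find exact leading constants for the Laplace kernel.

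## 1 Introduction

Domain generalization (DG) seeks representations that remain useful on domains absent from training. Nguyen, Lyu, Ishwar, Scheutz and Aeron [1] argued that such representations should be both aligned and nearly invertible. They introduced the reconstruction-alignment function $T(\gamma)$, the least domain discrepancy attainable with reconstruction loss at most $\gamma$, and showed that it is non-increasing and convex for jointly convex divergences.

Two of their algorithms measure discrepancy by MMD. Squared MMD is jointly convex, but unlike the Kullback–Leibler divergence it changes when feature values are merely relocated. An encoder may therefore lower it without discarding anything. Finite precision limits this freedom, which raises the question: *how much of the trade-off remains for MMD, and which encoders attain it?*

Our contributions are the following.

1. For arbitrary domains, we identify the exponent of the Gaussian-MMD trade-off with a spectral gap **[Proposition 1]**.
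2. We determine this exponent along the whole curve for two domains with deterministic labels, and reduce the worst case for $S$ domains to a single constant **[Proposition 2]**.
3. We compute that constant in several infinite families, with converses that cover all encoders and decoders **[Proposition 3]**.
4. We treat an arbitrary unseen domain **[Proposition 4]** and the Laplace kernel **[Proposition 5]**.

Section 2 reviews earlier work. Sections 3 and 4 set up the problem, Section 5 states the results, and Section 6 gives an explicit encoder. Proofs are in the appendices.

## 2 Related work

Autoencoders with an MMD penalty [2] were used for DG by Li et al. [3]. The role of invertibility was analyzed in [4, 5], and information-theoretic limits of invariance in [6]. The closest work is [1], which establishes the shape of $T$ but does not evaluate it. We know of no earlier evaluation for MMD.

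It is well known that smooth kernels detect oscillations poorly. This underlies the logarithmic rates of Gaussian deconvolution [7] and the difficulty of inverse estimates for kernel embeddings [8, 9]. The constant $\pi^2k$ also governs the smallest eigenvalue of Gaussian interpolation matrices on a grid [10]. These results do not optimize an encoder shared by several domains.

Our tools come from several sources. Hiding a message in a coset is due to Wyner [11]. We use the band-limited form of this construction from Vatedka, Kashyap and Thangaraj [12], together with an extreme-point decomposition familiar from perfect privacy [13]. Our converses adapt the linear programming method of Delsarte [14] and Cohn and Elkies [15], with the auxiliary functions of [16–19]. The upper bounds in Proposition 3(a,b) are analogues, for weighted measures on $\mathbb Z^k$, of bounds of Friedman [20] and Fon-Der-Flaass [21] on the Boolean cube. A localization argument lets us apply these methods to approximate alignment and approximate reconstruction.

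## 3 Problem Formulation

### 3.1 Notations

The input space $\mathcal X$ is a compact metric space and the label space $\mathcal Y$ is finite. The distortion $\ell:\mathcal X^2\to[0,1]$ is continuous and vanishes exactly on the diagonal.

The domains $p^{(1)},\dots,p^{(S)}$ are laws on $\mathcal X\times\mathcal Y$, not all equal. We assume a common label marginal, since no encoder can change it. Their average input law is $\bar p$. Labels are *deterministic* if one function of $X$ gives $Y$ in every domain. This includes $|\mathcal Y|=1$, which is covariate alignment.

For $a=(i,i',y)$ with $i<i'$, let $\nu_a=p^{(i)}(\cdot,y)-p^{(i')}(\cdot,y)$. Then $\nu_a(\mathcal X)=0$ and $|\nu_a|\le S\bar p$.

For summable $\sigma$ on $\mathbb Z^k$, write $\hat\sigma(\omega)=\sum_z\sigma(z)e^{-\mathrm i\omega\cdot z}$. Let $\mathbb T=\mathbb R^k/2\pi\mathbb Z^k$, and let $\|\omega\|_{\mathbb T}$ be the Euclidean distance from $\omega$ to $2\pi\mathbb Z^k$. Logarithms are natural.

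### 3.2 Problem formulation

An encoder is a Markov kernel $f(z|x)$ from $\mathcal X$ to $\mathbb Z^k$. It sees neither the domain nor the label. The stored feature is $\delta Z$, where $\delta$ is the quantization step in units of the kernel bandwidth. A decoder is any map $\theta:\mathbb Z^k\to\mathcal X$, and

$$R(f,\theta)=\mathbb E_{\bar p}\,\ell(X,\theta(Z)).$$

Put $\sigma_a(z)=\int f(z|x)\,\nu_a(dx)$. For the kernel $\mathbf 1\{y=y'\}e^{-|u-u'|^2/2}$, the sum of the pairwise squared MMDs between the laws of $(Y,\delta Z)$ is

$$K_\delta(f)=\sum_a\sum_{z,z'}\sigma_a(z)\sigma_a(z')e^{-\delta^2|z-z'|^2/2}=\sum_a\mathbb E\,|\hat\sigma_a(\delta G)|^2, \tag{1}$$

where $G\sim N(0,I_k)$.

**Definition 1 [Reconstruction-alignment function for MMD].** For a fixed power $P>0$, let

$$T_\delta(\gamma)=\inf\{K_\delta(f):\ R(f,\theta)\le\gamma,\ \mathbb E_{\bar p}|\delta Z|^2\le P\}.$$

Let $\underline E(\gamma)$ and $\overline E(\gamma)$ be the lower and upper limits of $2\delta^2\log(1/T_\delta(\gamma))$ as $\delta\to0$.

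As in the training objective of [1], the decoder is optimized and all domains contribute to the loss. Both restrictions on the features are needed. Without the grid, one can shrink a finite quantizer toward a point. Without the power limit, one can spread it at random over many distant copies. Either operation drives the MMD to zero at no reconstruction cost.

## 4 Preliminary

### 4.1 Spectral gap of an encoder

Equation (1) gives, for every $r>0$,

$$\int_{|\omega|\le r}|\hat\sigma_a(\omega)|^2\,d\omega\le(2\pi\delta^2)^{k/2}e^{r^2/2\delta^2}K_\delta(f). \tag{2}$$

A very small MMD therefore forces the low frequencies to agree approximately. We compare this with exact agreement.

**Definition 2 [Spectral gap].** An encoder has *gap* $r$ if $\hat\sigma_a(\omega)=0$ for all $a$ and all $|\omega|\le r$. Let $L(r)$ be the infimum of $R(f,\theta)$ over such encoders and all decoders, with no power limit. Set

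$$\Omega(\gamma)=\sup\{r\ge0:L(r)\le\gamma\}.$$

The function $L$ is non-decreasing and $L(0)=0$. Hence $\Omega$ is non-decreasing and right-continuous. Gap $\pi\sqrt k$ means that every $\sigma_a$ vanishes, so $\gamma^*=L(\pi\sqrt k)$ is the reconstruction cost of perfect alignment.

### 4.2 Disjoint families

**Definition 3.** An *$r$-family* of size $S$ consists of $S$ probability mass functions (pmfs) on $\mathbb Z^k$ with pairwise disjoint supports, whose Fourier transforms agree on $|\omega|\le r$. Let $\Delta_k(S)$ be the supremum of the $r$ for which such a family exists.

We compare $\Delta_k(S)$ with the Hermite constant $h_k$, the largest squared minimum distance of a lattice of covolume one in $\mathbb R^k$. We have $h_1=1$, $h_2=2/\sqrt3$, $h_8=2$ and $h_{24}=4$ [17, 22].

## 5 Main results

**Proposition 1 [Main result].** *For every $\gamma>0$,*

$$\Omega(\gamma-)^2\le\underline E(\gamma)\le\overline E(\gamma)\le\Omega(\gamma)^2.$$

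*In particular, the exponent exists and equals $\Omega(\gamma)^2$ for all but countably many $\gamma$. If $\bar p$ has no atoms, the same bounds hold when only deterministic encoders are allowed.*

*Proof.* See Appendix B. ∎

The exponent does not depend on $P$. The next result shows that it also depends little on the domains.

**Proposition 2 [Main result].** *Let $M=S$ if labels are deterministic, and $M=(S-1)|\mathcal Y|+1$ otherwise.*

*(a) We have $\gamma^*>0$, and $\Delta_k(M)\le\Omega(\gamma)\le\pi\sqrt k$ for $0\le\gamma<\gamma^*$. For $\gamma>\gamma^*$, $T_\delta(\gamma)=0$ for all small $\delta$.*

*(b) If labels are deterministic and the input laws have pairwise disjoint supports, then*

$$\lim_{\gamma\downarrow0}\underline E(\gamma)=\lim_{\gamma\downarrow0}\overline E(\gamma)=\Delta_k(S)^2.$$

*Proof.* See Appendix C. ∎

Thus, for deterministic labels and small loss, domains with disjoint supports are the hardest to align, and all such families have the same exponent.

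**Proposition 3 [Main result].**

*(a) For all $k\geq1$ and $S\ge2$,*

$$\frac{\pi^2}{2}\Big(k-\sqrt{2k\log(2S)}\Big)\le\Delta_k(S)^2\le\frac{\pi^2kS}{2(S-1)}.$$

*The upper bound is attained if $S$ is a power of two and $S-1$ divides $k$.*

*(b) $\Delta_k(3)^2\le2\pi^2k/3$, with equality if $3$ divides $k$.*

*(c) For fixed $k$ and $S\to\infty$, $\Delta_k(S)^2\ge(1-o(1))\,4\pi^2h_kS^{-2/k}$. If $k\in\{1,2,8,24\}$ and $S>h_k^{k/2}$, then*

$$\Delta_k(S)^2\le4\pi^2h_kS^{-2/k}.$$

*Equality holds for $k=1$ and every $S$, for $k=8$ and $S=16n^8$ with $n\ge2$, and for $k=24$ and $S=2^{36}n^{24}$ with $n\ge1$.*

*Proof.* See Appendix D. The upper bound in (c) for $k=2$ uses the preprint [19]. Nothing else depends on it. ∎

By (a), $\Delta_k(2)=\pi\sqrt k$. Hence, for **any two distinct domains** with deterministic labels,

$$T_\delta(\gamma)=\exp\Big(-\frac{\pi^2k+o(1)}{2\delta^2}\Big)\qquad\text{for every }0<\gamma<\gamma^*.$$

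On this scale, giving up reconstruction accuracy buys nothing until perfect alignment becomes possible.

For arbitrary domains and labels with $\log M\ll k$, the exponent lies between about $\pi^2k/2$ and $\pi^2k$ throughout $(0,\gamma^*)$. For many domains in dimensions $1,2,8,24$, the worst-case exponent is asymptotic to $4\pi^2h_kS^{-2/k}$. There, no encoder improves on the densest lattice packing.

In DG the unseen domain is not known. Define $T^{\rm all}_\delta$ and its exponents by replacing $K_\delta$ with the supremum of the squared MMD over *all* pairs of domains with equal label marginals. Loss and power are still measured under $\bar p$. Let $N(\gamma)$ be the least size of a quantizer with loss at most $\gamma$. Let $\mathsf{RD}$ be the rate-distortion function of $\bar p$, and $v_k$ the volume of the unit ball.

**Proposition 4.** *If $\gamma>0$ and $v_ke^{\mathsf{RD}(\gamma)}>2^k$, then*

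$$\Delta_k(N(\gamma))^2\le\underline E^{\rm all}(\gamma)\le\overline E^{\rm all}(\gamma)\le16\pi^2\big(v_ke^{\mathsf{RD}(\gamma)}\big)^{-2/k}.$$

*Proof.* See Appendix E. ∎

For squared error and a bounded density on a compact subset of $\mathbb R^d$, both $N(\gamma)$ and $e^{\mathsf{RD}(\gamma)}$ have order $\gamma^{-d/2}$, by a net and the Shannon lower bound. Both exponents then have order $\gamma^{d/k}$ as $\gamma\to0$. This makes quantitative the analogy with rate-distortion theory noted in [1].

For a rougher kernel the floor is polynomial in $\delta$, and we can find its leading constant.

**Proposition 5.** *Use the Laplace kernel $e^{-|u-u'|}$. Let the domains be $S$ distinct point masses without labels, where $k\in\{8,24\}$ and $S$ is one of the equality cases of Proposition 3(c). Let $\mathcal L$ be a scaled copy of $E_8$ or of the Leech lattice that contains $2\pi\mathbb Z^k$ with index $S$. Then, as $\delta\to0$,*

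$$T_\delta(0)\sim S^2C_k\,\beta\,\delta^{k+1}\sum_{\xi\in\mathcal L\setminus2\pi\mathbb Z^k}|\xi|^{-k-1}.$$

*Here $C_k=2^k\pi^{(k-1)/2}\Gamma(\frac{k+1}2)$, and $\beta>0$ is the infimum of $\int\rho^2$ over densities on $\mathbb R^k$ with second moment at most $P$.*

*Proof.* See Appendix F. ∎

## 6 Practical Approach

The effect is already large at ordinary precision. Take any autoencoder whose code $f_0(x)$ lies in $\{0,\dots,q-1\}^k$, with $q\ge2$. Consider Bohman's window

$$w_1(j)=\frac{4q^3\cos^2(\pi j/2q)}{\pi^2(q^2-j^2)^2},\qquad j\in\mathbb Z,$$

extended by continuity at $\pm q$. Its values are the normalized squared Fourier coefficients of $\cos(q\omega)\mathbf 1\{|\omega|\le\pi/2q\}$. It is therefore a pmf with second moment $q^2$, whose transform is supported in $[-\pi/q,\pi/q]$ modulo $2\pi$.

Draw the coordinates $Z_i$ independently, giving mass $q\,w_1(j)$ to each $j\equiv f_0(x)_i\pmod q$. Decode by reducing modulo $q$. By (4) below, the characteristic function of $Z$ given $x$ equals $\prod_i\hat w_1(\omega_i)$ on $\|\omega\|_\infty\le\pi/q$. The power is thus $kq^2\delta^2$, and any two domains with equal label marginals satisfy

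$$\mathrm{MMD}^2\le4\Pr(\|\delta G\|_\infty>\pi/q)\le4k\,e^{-\pi^2/(2q^2\delta^2)}.$$

For $k=128$, $q=16$ and $\delta=2^{-8}$, the power is $1/2$ and this bound is below $10^{-545}$. The reconstruction loss is unchanged, and so is $I(Y;Z)$ in every domain. Hence even this level of alignment does not control the difference of mutual informations in [1, Proposition 1].

## 7 Conclusions

For Gaussian MMD, the trade-off between reconstruction and alignment is exponentially small in $\delta^{-2}$, and its exponent is the solution of a spectral-gap problem. In the cases we solve, the optimal encoders come from optimal codes and sphere packings. Small values of the two penalties therefore do not certify invariance unless the encoder or decoder is further restricted.

Our results concern optimal values, and we make no claim about what gradient training finds. The value of $\Delta_k(S)$ for general $(k,S)$ remains open, as does an explicit formula for $\Omega(\gamma)$ for general families of domains.

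## Appendix A. Windows, tags and cosets

For $0<b<\pi$, fix a pmf $w$ on $\mathbb Z^k$ with finite second moment and $\hat w(\omega)=0$ for $\|\omega\|_{\mathbb T}\ge b$. One is obtained by normalizing the squared moduli of the Fourier coefficients of a smooth bump supported in $|\omega|<b/2$.

For summable $\sigma$, define

$$c_\omega[\sigma](v)=\sum_jw(j)e^{-\mathrm i\omega\cdot j}\sigma(v+j).$$

Its transform in $v$ is $\xi\mapsto\hat\sigma(\xi)\hat w(\omega-\xi)$. Parseval's identity on the period cube centered at $\omega$ gives

$$\|c_\omega[\sigma]\|_2^2\le\int_{|\xi|\le|\omega|+b}|\hat\sigma(\xi)|^2\,d\xi. \tag{3}$$

A *tagged encoder* outputs $(U,J)\in\mathcal U\times\mathbb Z^k$, with $\mathcal U$ finite. Let $\sigma'_a(u,j)$ be the image of $\nu_a$ under it. It has gap $r$ if every transform $\hat\sigma'_a(u,\cdot)$ vanishes on $|\omega|\le r$.

**Lemma 1.** *A tagged encoder with gap $r$ can be replaced by an ordinary encoder with gap $r$, at an arbitrarily small increase in loss. If $\mathbb E|J|^2<\infty$, then $\mathbb E|Z|^2<\infty$.*

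*Proof.* Choose a finite set $B$ with $\Pr(J\notin B)\le\eta$, and vectors $z_u\in\mathbb Z^k$ such that the sets $B+z_u$ are disjoint. Output $Z=J+z_U$. The decoder recovers $(U,J)$ whenever $J\in B$, so the loss grows by at most $\eta$. The new transforms are $\sum_ue^{-\mathrm i\omega\cdot z_u}\hat\sigma'_a(u,\omega)$, which vanish on $|\omega|\le r$. ∎

**Lemma 2.** *Given $w$ and $\eta>0$, there are a finite set $\mathcal U$ and a decoder $\theta'$ on $\mathcal U\times\mathbb Z^k$ with the following property. Every pair $(f,\theta)$ yields a tagged encoder such that:*

- *$J$ has law $w$ and is independent of $X$;*
- *the loss under $\theta'$ is at most $R(f,\theta)+2\eta$;*
- *$|\hat\sigma'_a(u,\omega)|\le\|c_\omega[\sigma_a]\|_1$ for all $a,u,\omega$.*

*Proof.* Choose a finite net $\mathcal C\subset\mathcal X$ such that rounding a reconstruction to $\mathcal C$ changes $\ell$ by at most $\eta$. Choose a finite set $B$ with $w(B)\ge1-\eta$. Put $\mathcal U=\mathcal C^B$. Let $\theta'(u,j)=u_j$ for $j\in B$, with any fixed value for $j\notin B$.

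Let $\theta_0$ be the rounding of $\theta$. Draw $Z\sim f(\cdot|X)$ and an independent $J\sim w$. Set $V=Z-J$, and let the tag record the decoder near $V$:

$$U=(\theta_0(V+j))_{j\in B}.$$

If $J\in B$, then $\theta'(U,J)=\theta_0(Z)$, which gives the loss bound. Let $A_u$ be the set of $v$ that produce the tag $u$. Then $\sigma'_a(u,j)=w(j)\sum_{v\in A_u}\sigma_a(v+j)$, so

$$\hat\sigma'_a(u,\omega)=\sum_{v\in A_u}c_\omega[\sigma_a](v).\qquad∎$$

**Lemma 3.** *Suppose the transforms of the pmfs $\mu_1,\dots,\mu_S$ agree on $|\omega|\le r$, where $r>b$. Then $\lambda(v)=\sum_jw(j)\mu_i(v+j)$ is a pmf that does not depend on $i$. For $\lambda(v)>0$, the pmfs*

$$\mu_i^v(j)=w(j)\mu_i(v+j)/\lambda(v)$$

*have finite second moments, and their transforms agree on $|\omega|\le r-b$. Moreover,*

$$\sum_v\lambda(v)\mu_i^v=w,\qquad\sum_v\lambda(v)\|\min(\mu_i^v,\mu_{i'}^v)\|_1=\|\min(\mu_i,\mu_{i'})\|_1.$$

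*Proof.* By (3), $c_\omega[\mu_i-\mu_{i'}]=0$ for $|\omega|\le r-b$. Now use $\lambda=c_0[\mu_i]$, $\hat\mu_i^v(\omega)=c_\omega[\mu_i](v)/\lambda(v)$ and $\mu_i^v\le w/\lambda(v)$. The two identities follow by summing over $v$ first. ∎

**Lemma 4.** *Let $H\subset\mathbb T$ be a finite subgroup with $|H|\ge S$, and let $d(H)=\min_{0\ne\xi\in H}\|\xi\|_{\mathbb T}$. Then $\Delta_k(S)\ge d(H)$.*

*Proof.* This is the construction of [12]. The lattice $\Lambda=\{z\in\mathbb Z^k:e^{\mathrm i\xi\cdot z}=1\text{ for all }\xi\in H\}$ has index $|H|$. Take $b<\min(\pi,d(H))$, and for each coset put $\mu_c=|H|\,w\,\mathbf 1_{c+\Lambda}$. Orthogonality of characters gives

$$\hat\mu_c(\omega)=\sum_{\xi\in H}e^{-\mathrm i\xi\cdot c}\,\hat w(\omega-\xi). \tag{4}$$

This equals $\hat w(\omega)$ for $|\omega|\le d(H)-b$. In particular each $\mu_c$ has mass one. The supports are disjoint, and we may let $b\to0$. ∎

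## Appendix B. Proof of Proposition 1

**Achievability.** Let $0<r<\Omega(\gamma-)$. For small $b$ there is a pair $(f,\theta)$ with gap $r+b$ and loss strictly below $\gamma$. By (3), $c_\omega[\sigma_a]=0$ for $|\omega|\le r$. Lemmas 2 and 1 then give an encoder with gap $r$, loss below $\gamma$ and finite second moment.

This fixed encoder meets the power limit for all small $\delta$. By (1), its discrepancy is at most a constant times

$$\Pr(|\delta G|>r)=\exp\big(-(r^2+o(1))/2\delta^2\big).$$

Hence $\underline E(\gamma)\ge r^2$.

**Converse.** Suppose $\overline E(\gamma)>r^2$ with $r>0$. We show that $L(r)\le\gamma$. Choose $b<\pi$ with $(r+2b)^2<\overline E(\gamma)$. Along a sequence $\delta\to0$, there are feasible pairs with $K_\delta\le e^{-(r+2b)^2/2\delta^2}$. By (2) and (3), for $|\omega|\le r$,

$$\|c_\omega[\sigma_a]\|_2^2\le(2\pi\delta^2)^{k/2}e^{-b^2/\delta^2}.$$

Let $V=Z-J$ as in Lemma 2. Cauchy–Schwarz on $|v|\le\delta^{-2}$, and $|\nu_a|\le S\bar p$ elsewhere, give

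$$\|c_\omega[\sigma_a]\|_1\le(2\delta^{-2}+1)^{k/2}\|c_\omega[\sigma_a]\|_2+S\Pr(|V|>\delta^{-2}).$$

The first term tends to zero. So does the second, because $\mathbb E|V|^2\le2P\delta^{-2}+2\mathbb E|J|^2$.

Fix $\eta>0$ and apply Lemma 2. The tagged encoders have the form $w(j)\phi_\delta(u|x,j)$, where $\phi_\delta(\cdot|x,j)$ is a pmf on $\mathcal U$. Neither $\mathcal U$ nor $\theta'$ depends on $\delta$.

By a diagonal argument, along a subsequence each $\phi_\delta(u|\cdot,j)$ converges weak-* in $L^\infty(\bar p)$. Since $\mathcal U$ is finite, the limits again form a pmf for almost every $x$. The loss and each $\hat\sigma'_a(u,\omega)$ pass to the limit, by dominated convergence in $j$ with weight $w(j)$.

The limit is therefore a tagged encoder with gap $r$ and loss at most $\gamma+2\eta$. Applying Lemma 1 and letting $\eta\to0$ gives $L(r)\le\gamma$.

**Deterministic encoders.** Fix $\delta$ and a feasible pair. Send all outputs outside a large finite set to $0$. This does not increase the power, and it changes $K_\delta$ and $R$ arbitrarily little.

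The Dvoretzky–Wald–Wolfowitz theorem [23] states that a kernel with finitely many outputs can be replaced by a function that gives the same images of finitely many given atomless finite signed measures. Apply it to $\bar p$, the $\nu_a$ and the measures $\ell(\cdot,\theta(z))\bar p$. It follows that the deterministic optimum at $\gamma$ lies between $T_\delta(\gamma)$ and $T_\delta(\gamma')$ for every $\gamma'<\gamma$. The stated bounds follow. ∎

## Appendix C. Proof of Proposition 2

**(a)** Suppose perfectly aligned encoders had loss tending to zero. Then $\theta(Z)\to X$ in probability in every domain. The common law of $(\theta(Z),Y)$ would converge weakly to each $p^{(i)}$, which is impossible. So $\gamma^*>0$.

For $\gamma>\gamma^*$, take a perfectly aligned encoder with loss below $\gamma$, round $\theta(Z)$ to a fine finite net, and output its index. This stays aligned and meets the power limit for small $\delta$. For $\gamma<\gamma^*$, the bound $\Omega(\gamma)\le\pi\sqrt k$ follows from the definition of $\gamma^*$.

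It remains to show that $L(r)=0$ whenever there is an $r$-family $\mu_1,\dots,\mu_M$. Partition $\mathcal X$ into cells $D_1,\dots,D_n$, each reconstructible with distortion at most $\eta$. Consider the cone

$$\Big\{t\in\mathbb R_+^n:\ \sum_ct_c\,\nu_a(D_c)=0\text{ for all }a\Big\}.$$

It contains the all-ones vector $\mathbf 1$. Its equations have rank at most $(S-1)|\mathcal Y|$, so each extreme ray has at most $(S-1)|\mathcal Y|+1$ nonzero coordinates. For deterministic labels, choose each cell inside one label class. The cone is then a product of cones whose equations have rank at most $S-1$, and extreme rays have at most $S$ nonzero coordinates.

In both cases, $\mathbf 1=\sum_ut^u$ is a finite sum of vectors in the cone, each with at most $M$ nonzero coordinates. For each $u$, number these coordinates injectively by $I(u,c)\in\{1,\dots,M\}$.

Given $x\in D_c$, draw $U=u$ with probability $t^u_c$, and then draw $J\sim\mu_{I(u,c)}$. The pair $(U,J)$ determines $c$, so the loss is at most $\eta$. For $|\omega|\le r$,

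$$\hat\sigma'_a(u,\omega)=\hat\mu_1(\omega)\sum_ct_c^u\,\nu_a(D_c)=0.$$

Lemma 1 now gives $L(r)=0$.

**(b)** By (a), Proposition 1 and right-continuity, it suffices to prove $\Omega(0)\le\Delta_k(S)$. Let $L(r)=0$, and take encoders with gap $r$ and loss $R\to0$. Let $\mu_i$ be the law of $Z$ in domain $i$. Summing over labels shows that the $\hat\mu_i$ agree on $|\omega|\le r$.

By compactness there is $c>0$ such that $\ell(x,\hat x)+\ell(x',\hat x)\ge2c$ for all $\hat x$, whenever $x$ and $x'$ lie in the supports of different domains. For each $z$ and $i\ne i'$, the point $\theta(z)$ therefore has distortion at least $c$ on the whole support of one of these two domains. Hence

$$\|\min(\mu_i,\mu_{i'})\|_1\le SR/c\to0.$$

Fix $b<\min(r,\pi)$. By Lemma 3 and Markov's inequality, for each encoder there is a $v$ at which both

$$\sum_i\sum_j|j|^2\mu_i^v(j)\qquad\text{and}\qquad\sum_{i<i'}\|\min(\mu_i^v,\mu_{i'}^v)\|_1$$

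are at most three times their $\lambda$-averages. The first quantity stays bounded and the second tends to zero. By tightness, a subsequence of the $(\mu_i^v)_i$ converges in $\ell^1$, and the limit is an $(r-b)$-family. Let $b\to0$. ∎

## Appendix D. Proof of Proposition 3

Let $\mu_1,\dots,\mu_S$ be pmfs with disjoint supports and average $\bar\mu$. Then $\sum_i\|\mu_i\|_2^2=S^2\|\bar\mu\|_2^2$. For any even, nonnegative, summable $g$ on $\mathbb Z^k$,

$$\begin{aligned}\frac1S\sum_i\langle\mu_i-\bar\mu,\,g*(\mu_i-\bar\mu)\rangle&=\frac1S\sum_i\langle\mu_i,g*\mu_i\rangle-\langle\bar\mu,g*\bar\mu\rangle\\&\ge\big(Sg(0)-\hat g(0)\big)\|\bar\mu\|_2^2.\end{aligned} \tag{5}$$

Here we kept only the diagonal terms in the first sum, and applied Young's inequality to the second term.

Now suppose the $\mu_i$ form an $r$-family and $\hat g(\omega)\le0$ for $\|\omega\|_{\mathbb T}\ge r$. By Parseval, the left side of (5) is at most zero, so

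$$Sg(0)\le\hat g(0). \tag{6}$$

**(a)** For the upper bound we may assume $r^2>\pi^2k/2$. Take

$$\hat g(\omega)=r^2-\pi^2\sum_{i=1}^k\sin^2(\omega_i/2).$$

Then $g\ge0$ and $g(0)=r^2-\pi^2k/2$. The sign condition holds because $\pi|\sin(t/2)|\ge|t|$ on $[-\pi,\pi]$. Inequality (6) reads $S(r^2-\pi^2k/2)\le r^2$, which is the claimed bound.

A binary linear code with minimum weight $d$, multiplied by $\pi$, is a subgroup with $d(H)^2=\pi^2d$. For $S$ a power of two, the simplex code has length $S-1$, has $S$ words, and all its nonzero weights equal $S/2$. Repeating it $k/(S-1)$ times gives equality by Lemma 4.

For general $S$, take a uniformly random linear map $\mathbb F_2^m\to\mathbb F_2^k$ with $S\le2^m<2S$. By Hoeffding's inequality and a union bound, with positive probability every nonzero message has an image of weight above $k/2-\sqrt{k\log(2S)/2}$. If this number is positive, the map is injective and Lemma 4 gives the lower bound. Otherwise the bound is trivial.

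**(b)** For an $r$-family of size three, disjointness gives

$$\sum_z(\mu_1-\mu_2)^2(\mu_1-\mu_3)=\sum_z\mu_1^3>0.$$

The left side is a convolution of three Fourier transforms, evaluated at zero. So there are $\omega_1,\omega_2,\omega_3\in\mathbb T$ with sum zero and each $\|\omega_i\|_{\mathbb T}>r$.

In each coordinate, their three norms are the pairwise distances of three points on a circle of length $2\pi$. These are each at most $\pi$ and sum to at most $2\pi$, so their squares sum to at most $2\pi^2$. Thus $3r^2\le2\pi^2k$. When $3$ divides $k$, equality follows from $\Delta_k(3)\ge\Delta_k(4)$ and (a).

**(c), upper bound.** For $k\in\{1,2,8,24\}$ there is an even function $F$, with transform $\tilde F(t)=\int F(x)e^{-2\pi\mathrm ix\cdot t}dx$, such that

$$F(0)=\tilde F(0)=1,\qquad\tilde F\ge0,\qquad F(x)\le0\ \text{ for }|x|\ge\sqrt{h_k}.$$

For $k=1$, take $F(x)=(1-|x|)_+$. For $k=8,24,2$, radial Schwartz functions with these properties are constructed in [16], [17] and [19], respectively.

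Suppose an $r$-family exists with $r>2\pi\sqrt{h_k}\,S^{-1/k}$. Since $S>h_k^{k/2}$, we may decrease $r$ so that also $r\le2\pi$. Put $s=r/(2\pi\sqrt{h_k})$ and $g(z)=\tilde F(sz)$. Poisson summation gives

$$\hat g(\omega)=s^{-k}\sum_{n\in\mathbb Z^k}F\Big(\frac{\omega+2\pi n}{2\pi s}\Big).$$

All terms are nonpositive when $\|\omega\|_{\mathbb T}\ge r$. At $\omega=0$, all terms with $n\ne0$ are nonpositive, so $\hat g(0)\le s^{-k}$. Then (6) gives $S\le s^{-k}$, a contradiction.

**(c), lower bounds.** Let $A$ have determinant one and be such that $A^{-\top}\mathbb Z^k$ has minimum distance $\sqrt{h_k}$. Round $tA$ entrywise to an integer matrix $A_t$. As $t\to\infty$, the group $H=2\pi A_t^{-\top}\mathbb Z^k/2\pi\mathbb Z^k$ has order $(1+o(1))t^k$, and $d(H)\ge(1-o(1))2\pi\sqrt{h_k}/t$. Choose $t\sim S^{1/k}$ with $|H|\ge S$ and apply Lemma 4.

No rounding is needed if a scaled optimal lattice contains $2\pi\mathbb Z^k$ with index $S$. For $k=1$ this holds for every $S$. In standard coordinates [22], $E_8$ contains $\sqrt2\,\mathbb Z^8$ with index $16$, and the Leech lattice contains $\sqrt8\,\mathbb Z^{24}$ with index $2^{36}$. Dilating these cubic sublattices by $n$ gives the remaining equality cases. ∎

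## Appendix E. Proof of Proposition 4

**Achievability.** Let $0<r<\Delta_k(N(\gamma))$. By Lemma 3, there is an $r$-family of size $N(\gamma)$ with finite second moments. Draw $Z$ from the member indexed by the quantizer cell of $X$. The loss is at most $\gamma$, and the power limit holds for small $\delta$. Every pair of domains with equal label marginals has gap $r$, so its squared MMD is at most $4\Pr(|\delta G|>r)$.

**Converse.** Suppose $0<r\le2\pi$ and $r^2<\overline E^{\rm all}(\gamma)$. Along a sequence $\delta\to0$, take feasible pairs whose worst squared MMD is at most $e^{-r_1^2/2\delta^2}$, for a fixed $r_1>r$. Write $f_x=f(\cdot|x)$ and $\bar f=\int f_x\,d\bar p$.

Let $\Xi$ be the difference of two independent uniform points in the ball of radius $r/2$, and let $g(z)=\mathbb Ee^{\mathrm i\Xi\cdot z}$. Then $g\ge0$ and $g(0)=1$. By Parseval,

$$m:=\sum_zg(z)=(4\pi/r)^k/v_k.$$

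The vector $\Xi$ has a bounded density supported in $|\omega|\le r$. Apply (2) to the point mass at $x$ and to $\bar p$, both with a constant label. Uniformly in $x$,

$$\|g*(f_x-\bar f)\|_\infty\le\mathbb E\,\big|\hat f_x(\Xi)-\hat{\bar f}(\Xi)\big|\le\tau_\delta,$$

where $\tau_\delta$ is exponentially small in $\delta^{-2}$. Hence

$$f_x(z)\le(g*f_x)(z)\le(g*\bar f)(z)+\tau_\delta=:\psi(z),$$

and $\sum_{|z|\le\delta^{-2}}\psi(z)\le m_\delta$ for some $m_\delta\to m$.

Let $Z'=Z$ if $|Z|\le\delta^{-2}$, and let $Z'$ be an erasure symbol otherwise. The erasure probability $\varepsilon$ tends to zero by the power limit. Compare the law of $Z'$ given $X$ with the sub-probability measure that gives mass $\varepsilon$ to the erasure and $(1-\varepsilon)\psi(z)/m_\delta$ to each retained $z$. This gives

$$I(X;Z')\le(1-\varepsilon)\log\frac{m_\delta}{1-\varepsilon}+\varepsilon\log\frac1\varepsilon\longrightarrow\log m.$$

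The loss from $Z'$ is at most $\gamma+\varepsilon$. The function $\mathsf{RD}$ is finite and convex on $(0,\infty)$, hence continuous there. Therefore $\mathsf{RD}(\gamma)\le\log m$, that is,

$$r\le4\pi\big(v_ke^{\mathsf{RD}(\gamma)}\big)^{-1/k}.$$

By hypothesis the right side is below $2\pi$, so the restriction $r\le2\pi$ loses nothing. ∎

## Appendix F. Proof of Proposition 5

Zero loss means that the feature laws $\mu_1,\dots,\mu_S$ have disjoint supports. The Laplace kernel has Fourier transform $C_k(1+|\omega|^2)^{-(k+1)/2}$. Hence

$$K_\delta=S^2C_k\delta\cdot\frac1S\sum_i\int_{\mathbb R^k}\frac{|\hat\mu_i-\hat{\bar\mu}|^2}{(\delta^2+|\omega|^2)^{(k+1)/2}}\,\frac{d\omega}{(2\pi)^k}. \tag{7}$$

Put $\mathcal L'=\mathcal L\setminus2\pi\mathbb Z^k$. Let $\Lambda=\{z:z\cdot\mathcal L\subset2\pi\mathbb Z\}$, which is a sublattice of $\mathbb Z^k$ of index $S$.

**Converse.** After rescaling, the auxiliary functions of [18] give the following. For every $t>0$ there is a radial Schwartz function $F\le e^{-t|\omega|^2}$, with equality on $\mathcal L\setminus\{0\}$, such that

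$$g(z)=(2\pi)^{-k}\int F(\omega)e^{\mathrm i\omega\cdot z}\,d\omega$$

is nonnegative and vanishes on $\Lambda\setminus\{0\}$.

Poisson summation gives $Sg(0)=\sum_{\mathcal L}F$ and $\sum_{\mathbb Z^k}g=\sum_{2\pi\mathbb Z^k}F$. By (5),

$$\frac1S\sum_i\int|\hat\mu_i-\hat{\bar\mu}|^2e^{-t|\omega|^2}\frac{d\omega}{(2\pi)^k}\ge\|\bar\mu\|_2^2\sum_{\xi\in\mathcal L'}e^{-t|\xi|^2}.$$

The weight in (7) is a positive mixture of these Gaussians. Therefore

$$K_\delta\ge S^2C_k\delta\,\|\bar\mu\|_2^2\sum_{\xi\in\mathcal L'}(\delta^2+|\xi|^2)^{-(k+1)/2}.$$

Add to $\delta Z$ an independent uniform point of the centered cube of side $\delta$. The resulting density has squared $L^2$ norm $\delta^{-k}\|\bar\mu\|_2^2$ and second moment at most $P+k\delta^2/12$. Since $\beta$ scales as $P^{-k/2}$, we get $\|\bar\mu\|_2^2\ge(1-o(1))\beta\delta^k$. This proves the lower bound.

**Achievability.** Choose a Schwartz density $\rho$ with second moment at most $P$, with $\int\rho^2\le\beta+\eta$, and with compactly supported transform $\hat\rho(s)=\int\rho(u)e^{-\mathrm is\cdot u}du$. To obtain one, truncate, renormalize and slightly shrink a near-minimizer, then convolve it with a narrow band-limited Schwartz density.

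For each coset of $\Lambda$, put $\mu_c(z)=S\delta^k\rho(\delta z)\mathbf 1_{c+\Lambda}(z)$. Poisson summation gives

$$\hat\mu_c(\omega)=\sum_{\xi\in\mathcal L}e^{-\mathrm i\xi\cdot c}\,\hat\rho\big((\omega-\xi)/\delta\big).$$

For small $\delta$ the summands have disjoint supports. Looking near $\omega=0$ shows that $\mu_c$ is a pmf, under which $\delta Z$ has the same second moment as $\rho$. Averaging over $c$ retains exactly the terms with $\xi\in2\pi\mathbb Z^k$. Each integral in (7) is therefore

$$(1+o(1))\,\delta^k\Big(\int\rho^2\Big)\sum_{\xi\in\mathcal L'}|\xi|^{-k-1}.$$

Letting $\eta\to0$ completes the proof. ∎
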